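# Keeping Time in Delayed Environments: Optimal Markov Policies Can Need Doubly Exponential Clocks

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent whose actions take effect $m$ steps late can act optimally by storing its $m$ pending actions. Derman, Dalal and Mannor proposed to drop this queue in favor of a non-stationary Markov policy, which reads only the current state and a clock. We ask how large that clock must be. We give one fixed, fully observed MDP in which Markov policies are optimal at every delay, but only with a period of $2^{2^{\Omega(m)}}$. With a shorter period they lose almost all long-run reward. Conversely, whenever a Markov policy is optimal for the discounted return, a clock with $2^{2^{O(m)}}$ states suffices. We also show that finding the best Markov policy is undecidable already for $m=1$. Finally, we characterize the possible sets of delays at which Markov policies are optimal, and the possible curves of their long-run return against the delay. The lower bounds rest on one exact reduction, in which the environment forces a Markov agent to maintain its action queue as a hidden tape.

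## 1 Introduction

When actions are executed $m$ steps after they are chosen, the textbook remedy is to append the pending actions to the state. This multiplies the state space by $|\mathcal A|^m$. Derman et al. (2021) suggested keeping the original state space and letting the decision rule vary with time instead. They showed that time dependence helps, considered policies of period $m$, and left open how to find the best Markov policy efficiently.

A time-dependent policy also has memory, namely its clock. The queue occupies $O(m)$ bits, so the exchange saves memory only if the clock is smaller. How many bits does the clock need?

In the worst case it needs $2^{\Theta(m)}$ bits, even when Markov policies lose no return. The reason is that a Markov agent forgets what it saw one step earlier. The environment can therefore show it a key, and use that key one step later to authenticate a message that the agent cannot forge. The agent is reduced to copying messages into the queue, where they remain out of its sight for $m$ steps. The queue becomes the environment's private memory.

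**Related works.** State augmentation is developed in Altman & Nain (1992) and Katsikopoulos & Engelbrecht (2003). For each fixed delay it solves the unrestricted planning problem in polynomial time. That problem is NP-hard when the delay is part of the input (Walsh et al., 2009). Liotet (2023) proves that longer delays cannot improve the unrestricted optimum, and Chen et al. (2023) show that one extra step can cost a constant. Derman et al. (2021, Thm. 5.1) state that Markov policies always suffice, and Valensi et al. (2024, Thm. 4.2) extend the statement to random delays. It does not hold in general, as Sec. 3 explains.

Under partial observation, optimizing time-dependent policies over a short horizon is NP-complete (Mundhenk et al., 2000). Infinite-horizon planning without observations is undecidable (Madani et al., 2003), by results on probabilistic automata (Nasu & Honda, 1969; Condon & Lipton, 1989; see Rote, 2024). Succinctly described planning without observations is EXPSPACE-complete (Haslum & Jonsson, 1999; Rintanen, 2004). These results hide the state by assumption. Here the state is fully observed and, except in Thm. 6.2, the MDP stays fixed while the delay grows.

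We borrow three tools:

- one-time authentication codes (Wegman & Carter, 1981), chained as in Gennaro & Rohatgi (1997) and started by a standard cut-and-choose step;
- the checking of a long computation at one hidden position (Rintanen, 2004);
- the equality test of Freivalds (1981), applied to counter machines as in Condon & Lipton (1989).

**Contributions.** For Markov policies under execution delay, we give:

1. An exact simulation of open-loop control of a machine with $m$ tape cells, by one MDP that works for all delays and discount factors.
2. Matching doubly exponential bounds on the clock of an optimal policy.
3. Undecidability and hardness of approximation of planning at delay one, which answers the open question of Derman et al. negatively.
4. Exact characterizations of the sets of delays at which these policies are optimal, and of their long-run return as a function of the delay.

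## 2 Preliminaries: Execution-Delay MDP

An MDP has finite sets $\mathcal S$ and $\mathcal A$, an initial state $s_0$, a rational kernel $P$, and rational rewards $r:\mathcal S\times\mathcal A\to[0,1]$. At time $t$ the agent sees $s_t$ and chooses $c_t\in\mathcal A$. Under delay $m$, the action executed at time $t\ge m$ is $a_t=c_{t-m}$, and $s_{t+1}\sim P(\cdot\mid s_t,a_t)$.

The actions $a_0,\dots,a_{m-1}$ come from a fixed initial queue. To compare delays, we let each MDP designate two actions $\mathsf{wait}$ and $\mathsf{go}$, possibly equal, and use the queue $(\mathsf{wait},\dots,\mathsf{wait},\mathsf{go})$. The environment can thus recognize when the agent's first action arrives. Remark 6.1 discusses constant queues.

For $\gamma\in(0,1)$, the *value* and the *gain* of a policy $\pi$ are
$$
v_m^\pi=(1-\gamma)\,\mathbb E\sum_{t\ge m}\gamma^{t-m}r(s_t,a_t),\qquad
g_m^\pi=\mathbb E\liminf_{T\to\infty}\frac1T\sum_{t<T}r(s_t,a_t).
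$$
The first is the delayed value of Derman et al., normalized to $[0,1]$.

A policy is *Markov* if $c_t$ is drawn from a distribution $\pi_t(s_t)$ using fresh randomness. We write $v_m^{\rm M},g_m^{\rm M}$ for the suprema over Markov policies, and $v_m^*,g_m^*$ for the suprema over all history-dependent policies.

If $\pi_{t+p}=\pi_t$ for all $t\ge t_0$, we say that $\pi$ has *period* $p$ and a *clock of size* $t_0+p$. A real sequence $(\alpha_m)$ is *lower semicomputable* if an algorithm can enumerate the pairs $(m,\beta)$ with $\beta$ rational and $\beta<\alpha_m$.

## 3 Markov Policies with Delay: A Non-Monotone Example

A Markov agent may be unable to recall its own pending action.

**Example 3.1.** The actions are $0$ and $1$, and the state records the time up to time 4. A fair bit $b$ is drawn at time 1 and displayed at times 1 and 2. At time 3 one of two equally likely branches is entered.

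- In the first, $b$ is still displayed, and the agent wins if $a_3=b$.
- In the second, the display is blank. It shows $a_3$ at time 4, and the agent wins if $a_4=a_3$.

Winning and losing are absorbing states. The reward is 1 in the winning state and 0 elsewhere.

**Proposition 3.1.** *For $m=0,1,2$ we have $g_m^*=1$, whereas $g^{\rm M}_0=1$, $g^{\rm M}_1=3/4$ and $g^{\rm M}_2=1$.*

The proof is in Appx. A.

**Remark 3.1.** At $m=1$, Thm. 5.1 of Derman et al. would give a Markov policy with the same law of $s_5$ as an optimal policy, which is impossible. Its proof treats the executed action as independent of the current state, although both can depend on an earlier state. Their Thm. 5.2, that randomization does not improve Markov policies, remains true.

## 4 The Open-Loop Approach

The augmented state $\xi_t=(s_t,a_t,\dots,a_{t+m-1})$ lies in $\mathcal X_m=\mathcal S\times\mathcal A^m$. A deterministic Markov policy is a sequence of maps $d_t:\mathcal S\to\mathcal A$. It is therefore an open-loop policy for the process $(\xi_t)$, with the maps serving as actions. This gives three upper bounds, proved in Appx. B.

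**Proposition 4.1.** *Fix an MDP and a rational $\gamma\in(0,1)$. The supremum $v_m^{\rm M}$ is attained by a deterministic Markov policy. Moreover:*

1. *If $v_m^{\rm M}=v_m^*$, some optimal deterministic Markov policy has a clock of size at most $2^{|\mathcal S||\mathcal A|^m}$.*
2. *Whether $v_m^{\rm M}=v_m^*$ can be decided in space $2^{O(m)}$.*
3. *The sequence $(g_m^{\rm M})_{m\ge1}$ is lower semicomputable.*

These bounds make no use of the fact that the agent observes the whole state $s_t$. Nevertheless, all three turn out to be sharp.

## 5 The Queue as a Tape: A New Reduction

We simulate a machine that reads one input letter per round and then rewrites its tape from left to right.

**Definition 5.1 (Sweeping machine).** A sweeping machine consists of:

- disjoint finite input and tape alphabets $\Sigma$ and $\Gamma$, with a fixed letter $\sigma_0\in\Sigma$ and a blank $\square\in\Gamma$;
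- disjoint sets $\Gamma_\top,\Gamma_\bot\subseteq\Gamma\setminus\{\square\}$;
- a rational stochastic kernel $K$ from $(\Sigma\cup\Gamma)\times\Gamma$ to $\Gamma$;
- rational rewards $\rho_\circ,\rho_\top,\rho_\bot\in(0,1]$.

Let $Z=\Sigma\cup\Gamma\cup\{\top,\bot\}$. The *run* on $m$ cells with input $\sigma=(\sigma_1,\sigma_2,\dots)$ starts with $z_0=\sigma_0$ and $z_1=\dots=z_m=\square$. For $t\ge m$, put $y=z_{t-m}$ and apply the first case that holds:
$$
z_{t+1}=\begin{cases}
z_t&\text{if }z_t\in\{\top,\bot\},\\
\text{a draw from }K(\cdot\mid z_t,y)&\text{if }y\in\Gamma,\\
\top\ \ (\text{resp. }\bot)&\text{if }z_t\in\Gamma_\top\ \ (\text{resp. }\Gamma_\bot),\\
\text{the next input letter}&\text{otherwise.}
\end{cases}\tag{1}
$$

Write $n=m+1$. Until the machine halts, $z_{jn}=\sigma_j$, and the following $m$ symbols form the tape after round $j$. Each cell is updated from its old content and the new content of its left neighbor. At the end of a round, the last cell determines whether the machine *accepts* ($\top$), *rejects* ($\bot$) or continues.

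Put $\rho(\top)=\rho_\top$, $\rho(\bot)=\rho_\bot$, and $\rho(z)=\rho_\circ$ otherwise. Let $V_m(\sigma)$ and $G_m(\sigma)$ be the value and gain of the reward sequence $\rho(z_t)$. The input is fixed in advance, so it cannot react to the machine's coin tosses.

**Theorem 5.1 (Simulation).** *From any sweeping machine one can construct an MDP such that, for all $m\ge1$ and $\gamma\in(0,1)$:*

1. *For every input $\sigma$, some deterministic Markov policy has value $V_m(\sigma)$ and gain $G_m(\sigma)$.*
2. *For every Markov policy $\pi$, there is a random input $\sigma$ with $v_m^\pi\le\mathbb E V_m(\sigma)$ and $g_m^\pi\le\mathbb E G_m(\sigma)$. If $\pi$ has period $p$, then almost surely there is an $\ell\le p|\mathcal S|$ such that $\sigma$ contains arbitrarily long stretches of period $\ell$.*
3. *Some stationary policy that sees the state and the previously chosen action has gain 1. If $\rho_\circ=1$, it also has value 1.*

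*In particular, $v_m^{\rm M}=\sup_\sigma V_m(\sigma)$ and $g_m^{\rm M}=\sup_\sigma G_m(\sigma)$. For fixed rewards, the construction takes polynomial time.*

The proof is in Appx. C. The state displays $z_t$, and the agent must copy it into its action. It returns $m$ steps later as the symbol $y$ in (1). Authentication makes a false copy unprofitable in expectation, so the simulation has no error term. The agent supplies the input letters, but it chooses them only at the times $jn$, when the whole tape is inside the queue.

## 6 Consequences: Clocks, Planning and Delay Curves

The results of this section are proved in Appx. D.

**The size of the clock.** Our main theorem matches the first bound of Prop. 4.1. It also covers randomized policies and arbitrarily long initial transients.

**Theorem 6.1 (Doubly exponential clock).** *For every rational $\varepsilon\in(0,1)$ there is an MDP with the following properties for all $m\ge1$ and $\gamma\in(0,1)$.*

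1. *Some deterministic Markov policy has value and gain 1. So does a stationary policy that also sees the previously chosen action.*
2. *Every Markov policy of period less than $2^{2^m}/|\mathcal S|$ has value less than 1 and gain at most $\varepsilon$.*

*The smallest clock of an optimal Markov policy therefore has size $2^{2^{\Theta(m)}}$.*

In this MDP, replacing a single remembered action by a clock costs at least $2^m-O(1)$ bits.

**Planning.** For fixed $m$, linear programming computes $v_m^*$ and $g_m^*$ in polynomial time. The Markov optimum is much harder to compute.

**Theorem 6.2 (Planning at a fixed delay).** *Fix $m\ge1$, for instance $m=1$, and take the MDP as input.*

1. *For each fixed $\gamma\in(0,1)$, it is undecidable whether $v_m^{\rm M}>1/2$.*
2. *For each rational $\varepsilon\in(0,1/2)$, no algorithm distinguishes $g_m^{\rm M}\le\varepsilon$ from $g_m^{\rm M}\ge1-\varepsilon$.*
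3. *If $1/(1-\gamma)$ is an integer given in unary, approximating $v_m^{\rm M}$ within $1/100$ is NP-hard.*

**Dependence on the delay.** In Example 3.1, Markov policies are optimal at delay 2 but not at delay 1. The next two theorems say exactly which patterns can occur.

**Theorem 6.3 (Delays at which Markov policies suffice).** *Fix a rational $\gamma\in(0,1)$. A set $D$ of positive integers equals $\{m\ge1:v_m^{\rm M}=v_m^*\}$ for some MDP if and only if membership of $m$ in $D$ is decidable in space $2^{O(m)}$.*

**Theorem 6.4 (Return against delay).** *Let $0<\inf_m\alpha_m\le\sup_m\alpha_m<1$. There is an MDP with $g_m^{\rm M}=\alpha_m$ for all $m\ge1$ if and only if $(\alpha_m)$ is lower semicomputable. It can be chosen with $g_m^*=1$ for all $m\ge1$.*

For example, the best Markov gain can increase strictly with the delay. It can also equal $0.99$ at prime delays and $0.01$ at all others.

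Prop. 4.1 bounds the clock only when Markov policies attain the unrestricted discounted optimum. There is no such bound for approaching the best Markov gain.

**Corollary 6.1.** *There is an MDP for which no computable function of $m$ bounds the clock size that a deterministic Markov policy needs to obtain gain at least $g_m^{\rm M}-1/4$.*

**Remark 6.1 (Constant queues).** Thm. 6.3 and the claims about values in Thm. 6.1 also hold for the queue $(\mathsf{wait},\dots,\mathsf{wait})$. In the construction, give $\mathsf{wait}$ reward 0, and treat the first other executed action as $c_0$. A policy that may choose $\mathsf{wait}$ at time 0 then has value less than 1. For every other policy the process is as before, and any later $\mathsf{wait}$ fails its check. The policies of value 1 in the two MDPs therefore correspond.

## 7 Discussion

Replacing the action queue by a clock can make memory exponentially larger, and it turns a polynomial-time planning problem into an undecidable one. These results do not count against Delayed-Q, the algorithm of Derman et al. It feeds the realized queue to a forward model, so it is not a Markov policy in the sense of Sec. 2.

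Our bounds describe the worst case, and the MDPs have absorbing states and large alphabets. The clock bounds concern exact optimality or long horizons: by truncation, a clock of size $O(\log(1/\varepsilon)/(1-\gamma))$ comes within $\varepsilon$ of $v_m^{\rm M}$. We do not know whether two actions suffice for our lower bounds, or whether the claims about gains in Thms. 6.1 and 6.4 hold for a constant initial queue.

# Appendix

## A Proof of Proposition 3.1

The gain is the probability of winning. For $m\le2$, a history-dependent agent can arrange $a_3=a_4=b$ and win surely. For $m=0$ and $m=2$, the Markov policy that chooses the displayed bit, and 0 on a blank display, also wins surely.

Let $m=1$, and let $a'$ be the action that the rule of time 3 draws in the blank state. Then $a'$ is independent of $b$, and $(b,a_3,a')$ is independent of the branch. The winning probability is
$$
\tfrac12\mathbb P(a_3=b)+\tfrac12\mathbb P(a_3=a')\le\tfrac12\bigl(1+\mathbb P(a'=b)\bigr)=\tfrac34,
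$$
with equality when $a_3=b$. ∎

## B Proof of Proposition 4.1

A randomized Markov policy can draw all its maps $d_t:\mathcal S\to\mathcal A$ independently in advance, so it is a mixture of deterministic ones. The value is continuous on the compact space of sequences of maps. Hence $v_m^{\rm M}$ is attained.

*Parts 1 and 2.* Let $W$ and $Q$ be the optimal state and action values of the augmented MDP, and put $\Delta(\xi,c)=W(\xi)-Q(\xi,c)\ge0$. Telescoping the Bellman equation gives
$$
W(\xi_0)-\mathbb E\sum_{t\ge0}\gamma^tr(s_t,a_t)=\sum_{t\ge0}\gamma^t\,\mathbb E\Delta(\xi_t,c_t).
$$
The first $m$ rewards do not depend on the policy. So a deterministic Markov policy has value $v_m^*$ exactly when $\Delta(\xi,d_t(s))=0$ for all $t$ and all $\xi=(s,\dots)$ in the support $U_t$ of $\xi_t$.

The set $U_{t+1}$ is a function of $U_t$ and $d_t$. Form a graph on the subsets of $\mathcal X_m$, with an edge from $U$ to its successor for each map $d$ that satisfies this condition on $U$. The deterministic Markov policies of value $v_m^*$ are exactly the infinite paths from $\{\xi_0\}$. Such a path repeats a vertex within $2^{|\mathcal X_m|}$ steps, and following the resulting cycle forever proves part 1.

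Linear programming computes $\Delta$ in time $2^{O(m)}$. A path of length $2^{|\mathcal X_m|}$ can be guessed in space $2^{O(m)}$ by storing only the current subset and a counter. Savitch's theorem gives part 2.

*Part 3.* Chatterjee et al. (2022) prove that every finite MDP without observations has, for every $\varepsilon>0$, an eventually periodic action sequence that is $\varepsilon$-optimal for the expected liminf-average reward. Apply this with states $\mathcal X_m$ and actions $\mathcal A^{\mathcal S}$. It shows that $g_m^{\rm M}$ is the supremum over deterministic Markov policies with a finite clock. These policies can be enumerated, and each induces a finite rational Markov chain whose gain can be computed exactly. ∎

## C Proof of Theorem 5.1

### C.1 The construction

Let $\eta=\frac12\min(\rho_\circ,\rho_\top,\rho_\bot)$ and $L=\lceil1/\eta\rceil$. Let $q$ be the least prime above $\max(|Z|,3/\eta)$, and identify $Z$ with a proper subset of $\mathbb F_q$. A *key* is a pair $k=(\kappa_0,\kappa_1)\in\mathbb F_q^2$. For $x\in\mathbb F_q^3$ put
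$$
h_k(x)=\kappa_0+x_1\kappa_1+x_2\kappa_1^2+x_3\kappa_1^3 .
$$

**Lemma C.1.** *If $k$ is uniform and $(x',\theta')\ne(x,\theta)$, then $\mathbb P\bigl(h_k(x')=\theta'\mid h_k(x)=\theta\bigr)\le\eta$.*

*Proof.* Given $h_k(x)=\theta$, the coordinate $\kappa_1$ is uniform. The other equation makes it a root of the nonzero polynomial $\sum_{i=1}^3(x_i'-x_i)X^i-(\theta'-\theta)$. This has probability at most $3/q$. ∎

**States.** There are two absorbing states, $\mathsf{crash}$ with reward 0 and $\mathsf{jackpot}$ with reward 1. Every other state consists of a phase, a message and a register.

The *phase* is a bounded counter started by the execution of $\mathsf{go}$. It records whether $t<m$, $t=m$, $t=m+1$ or $t>m+1$.

The *message* has one of three formats:
$$
u_0=z_0,\qquad u_1=(z_1,k^{(1)},\dots,k^{(L)}),\qquad u_t=(z_t,k_t,\theta_t)\quad(t\ge2).
$$
The keys $k^{(i)}$ and $k_t$ are fresh and uniform. In the transition to time 2, the MDP draws $J$ uniformly from $\{1,\dots,L\}$ and sets $k_1=k^{(J)}$. The tag is $\theta_t=h_{k_{t-1}}(z_t,k_t)$. The reward at time $t$ is $\rho(z_t)$.

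The *register* $R_t$ is empty for $t\le1$. It holds $J$ and the *decoys* $(k^{(i)})_{i\ne J}$ for $2\le t\le m+1$. Afterwards it holds one key, as specified below.

**Actions.** The actions are $\mathsf{wait}$, $\mathsf{go}$, and all pairs consisting of a *report* $\hat u$ and a letter of $\Sigma$. A report is any tuple over $\mathbb F_q$ in one of the three message formats. Its first entry is denoted $\hat z$.

**Transitions.** For $t<m$ we set $z_{t+1}=\square$. For $t\ge m$, the executed action must be a pair whose report passes a check.

- At $t=m$, the report must be $z_0$.
- At $t=m+1$, it must have the format of $u_1$, start with $\square$, and agree with the decoys. Its $J$-th key becomes $R_{t+1}$.
- At $t>m+1$, it must be a triple $(\hat z,\hat k,\hat\theta)$ with $\hat\theta=h_{R_t}(\hat z,\hat k)$. Then $R_{t+1}=\hat k$.

A failed check leads to $\mathsf{crash}$. A passed check with $\hat z\notin Z$ leads to $\mathsf{jackpot}$. Otherwise $z_{t+1}$ is generated by (1), with $y=\hat z$ and with the action's letter as the next input letter. Transitions from unreachable states are arbitrary.

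This is a finite, time-homogeneous MDP that does not depend on $m$ or $\gamma$. Its size is $q^{O(L)}$.

### C.2 Parts 1 and 3

For part 1, choose $c_t=(u_t,\sigma_{\lfloor t/n\rfloor+1})$. Then $R_t=k_{t-m-1}$ for $t>m+1$, all checks pass, and $(z_t)$ is the run on input $\sigma$.

For part 3, report truthfully at times 0 and 1. At time 2, the previous action contains the list of keys and the state contains $J$, so the agent knows $k_1$. It reports $(z',k_2,h_{k_1}(z',k_2))$ for some $z'\notin Z$. This rule is stationary, since these three times can be recognized from the message formats. It reaches $\mathsf{jackpot}$ at time $m+3$. The machine cannot halt before time $2n\ge m+3$, so all earlier rewards equal $\rho_\circ$.

### C.3 Part 2

Fix a Markov policy. Let $\omega$ consist of the following independent variables: its maps $d_t$, drawn in advance; the index $J$; the $L-1$ decoys; and the keys $k_1,k_2,\dots$. Form the list in $u_1$ by inserting $k_1$ among the decoys at position $J$. This list is uniform and independent of $J$, as required. Use further independent coins for the draws from $K$.

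On the same probability space, define an *ideal process* $(\tilde s_t)$. In it, the action $d_t(\tilde s_t)$ is replaced by the true report $u_t$ together with that action's letter, or $\sigma_0$ if it has none. From here on, $z_t,u_t,\theta_t,R_t$ refer to the ideal process.

Call the action at time $t$ a *lie* if this replacement changes it, and let $\tau\le\infty$ be the time of the first lie. The real and ideal states agree through time $\tau+m$. Let $F$ be the event that $\tau<\infty$ and the first lie passes its check in the real process.

*Step 1: the first lie rarely passes.* We claim that
$$
\mathbb P(F,\tau=t)\le\eta\,\mathbb P(\tau\in\{t-1,t\}).\tag{2}
$$

A lie at time 0 never passes. A lie at time 1 passes only if it alters the $J$-th key and nothing else in the message. The event $\{\tau=1\}$, the true list and the reported list are jointly independent of $J$. So such a lie passes with conditional probability at most $1/L\le\eta$.

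Let $t\ge2$. The key $k_{t-1}$ first appears in $\tilde s_{t-1}$, and the action chosen there affects no state before time $t+m\ge t+1$. Also, $R_t$ consists either of $J$ and the decoys or of $k_{t-m-1}$. Hence $\tilde s_0,\dots,\tilde s_{t-2}$, and all components of $\tilde s_t$ other than $\theta_t$, are functions of the underlying variables other than $k_{t-1}$.

Condition on those variables and on $\theta_t$. This fixes the action $d_t(\tilde s_t)$ and decides the event
$$
E=\{\tau\ge t-1\text{ and the action at time }t\text{ is a lie}\}.
$$
On $E$, Lemma C.1 shows that this action carries a valid tag under $k_{t-1}$ with conditional probability at most $\eta$. If $\tau=t$, the previous report was true, so $k_{t-1}$ is indeed the key used in the check. Since $\{\tau=t\}\subseteq E\subseteq\{\tau\in\{t-1,t\}\}$, we obtain (2).

Summing (2) gives, for all $T\le\infty$,
$$
\mathbb P(F,\tau<T)\le2\eta\,\mathbb P(\tau<T).\tag{3}
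$$

*Step 2: lying does not pay.* On $\{\tau\ge t-m\}$, the real and ideal rewards at time $t$ agree. On $\{\tau<t-m\}$, the real reward is at most $\mathbf 1_F$ and the ideal reward is at least $2\eta$. By (3), the expected real reward is at most the expected ideal reward at every time. The same inequality therefore holds for the values.

Likewise, the two liminf averages agree on $\{\tau=\infty\}$. On $\{\tau<\infty\}$, the real one is at most $\mathbf 1_F$ and the ideal one is at least $2\eta$. So the real gain is at most the ideal gain.

*Step 3: the ideal input is open-loop.* Given $\omega$, the ideal state at time $t$ is a function $\phi_t(z_t)$ of the current symbol alone. Starting from $\sigma_0$, define
$$
Y_j=\phi_{jn}(\sigma_j),\qquad \sigma_{j+1}=\text{the letter of }d_{jn}(Y_j).
$$
This sequence depends only on $\omega$, so it is independent of the coins used for $K$.

The letter entered at time $(j+1)n$ comes from the action chosen at time $jn$. By induction, $z_{jn}=\sigma_j$ until the machine halts. Conditionally on $\omega$, the sequence $(z_t)$ is therefore the run on the fixed input $\sigma$. With Step 2, this gives $v_m^\pi\le\mathbb EV_m(\sigma)$ and $g_m^\pi\le\mathbb EG_m(\sigma)$.

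*Step 4: periodic policies.* For $j\ge2$, the state $Y_j$ consists of the last phase, the message $(\sigma_j,k_{jn},h_{k_{jn-1}}(\sigma_j,k_{jn}))$, and the register $k_{(j-1)n}$. Thus $Y_{j+1}$ is a fixed function of $Y_j$, $d_{jn}$, $k_{(j+1)n-1}$ and $k_{(j+1)n}$. Since $n\ge2$, the last three are independent of $Y_0,\dots,Y_j$.

If $\pi$ has period $p$, then $(Y_j,\,j\bmod p)$ is, from some index on, a homogeneous Markov chain with at most $p|\mathcal S|$ states. Almost surely it enters a closed communicating class and traverses every finite path of that class. The class contains a cycle of some length $\ell\le p|\mathcal S|$. Consecutive traversals of this cycle give arbitrarily long stretches of $\sigma$ with period $\ell$. ∎

## D Proofs for Section 6

### D.1 Programming a sweeping machine

Each cell can pass a bounded amount of information to the next, including the input letter. One round can therefore perform any randomized finite-state pass over the tape. In particular, the tape can hold a fixed number of $cm$-bit integers, with $c$ bits of each per cell and the least significant bits first. A pass can reset, copy, increment and randomize these integers, and test them for equality.

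We also let every cell run its own copy of a probabilistic finite automaton, fed with the input letter and the results of the tests up to that cell. The sets $\Gamma_\top$ and $\Gamma_\bot$ record this automaton's verdict. Only the copy in the last cell affects halting, and it receives the test results for the whole tape. We call it the *supervisor*.

Call a length-preserving map $f$ on words over an alphabet $\Lambda$ *regular* if a deterministic finite automaton, reading $w$ with position $i$ marked, can compute $f(w)_i$.

**Lemma D.1.** *Fix a regular map $f$, letters $\lambda_0,\lambda_1\in\Lambda$, a set of forbidden letters, and an integer $c\ge1$. There is a sweeping machine that never accepts and behaves as follows on $m$ cells, where $N=2^{cm}$.*

1. *It surely rejects unless the input is $\#w_0\#w_1\#\cdots$, where every $w_j\in\Lambda^N$ is free of forbidden letters and $w_0=\lambda_0\lambda_1^{N-1}$.*
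2. *For an input of this form, let $\nu\le\infty$ count the indices $j$ with $w_{j+1}\ne f(w_j)$. If $\nu=0$, the machine never rejects. In general it rejects with probability at least $1-(1-1/N)^\nu$.*

*Proof.* The tape holds integers $i,e,e'\in\{0,\dots,N-1\}$. On the letter $\#$, it sets $i\leftarrow0$ and $e'\leftarrow e$, and draws a new uniform $e$. On any other letter, it tests $i=e$, $i=e'$ and $i=N-1$, and then increments $i$ modulo $N$.

The test $i=N-1$ lets the supervisor check the block lengths. The other conditions of part 1 need only finite memory.

While reading $w_j$, the supervisor computes $f(w_j)_e$. It compares the result with the letter at the same position of $w_{j+1}$, which the test $i=e'$ identifies, and rejects if they differ. Each faulty pair of blocks is detected with probability at least $1/N$, and the positions used for different pairs are independent. ∎

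### D.2 Proof of Theorem 6.1

Apply Lemma D.1 with $c=1$, $\Lambda=\{0,1\}$, $\lambda_0=\lambda_1=0$ and no forbidden letters. Let $f$ add 1 modulo $2^N$, with the least significant bit first. This map is regular, because a bit flips exactly when all earlier bits are 1. Set $\rho_\circ=\rho_\top=1$ and $\rho_\bot=\varepsilon$, and take the MDP of Thm. 5.1.

The input that counts correctly is never rejected. Parts 1 and 3 of Thm. 5.1 give the first claim.

Suppose that $\pi$ has period $p<2^N/|\mathcal S|$, where $N=2^m$. Let $\sigma$ be the random input from part 2 of Thm. 5.1. Almost surely it has arbitrarily long stretches of some period $\ell<2^N$.

If such an input were rejected with probability less than 1, Lemma D.1 would imply that it eventually counts correctly. Its tail would then have least period $(N+1)2^N$. A stretch of period $\ell$ inside this tail, of length at least $(N+1)2^N+\ell$, would give the whole tail period $\ell$. This is a contradiction.

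Hence $G_m(\sigma)=\varepsilon$ and $V_m(\sigma)<1$ almost surely, which proves the second claim. The matching upper bound is part 1 of Prop. 4.1, whose proof does not use that $\gamma$ is rational. ∎

### D.3 Proof of Theorem 6.2

We use three known results.

- It is undecidable whether a rational probabilistic automaton accepts some word with probability greater than $1/2$ (Nasu & Honda, 1969; Rote, 2024, Thm. 1).
- For every $\delta\in(0,1/2)$, no algorithm distinguishes automata that accept some word with probability above $1-\delta$ from those that accept every word with probability below $\delta$ (Condon & Lipton, 1989; Rote, 2024, Sec. 4).
- It is NP-hard to distinguish satisfiable 3-CNF formulas from those in which at most a fraction $0.9$ of the clauses can be satisfied together (Håstad, 2001).

Let the supervisor run a given automaton and halt with its verdict on a new letter $\#$. If the input has no $\#$, every reward is $\rho_\circ$. Otherwise, let $\sigma_j$ be the first $\#$, and let $\beta$ be the acceptance probability of the preceding word. The machine halts at time $(j+1)n$, so
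$$
G_m(\sigma)=\beta\rho_\top+(1-\beta)\rho_\bot,\qquad V_m(\sigma)=\rho_\circ+\gamma^{jn+1}\bigl(G_m(\sigma)-\rho_\circ\bigr).
$$
We apply Thm. 5.1 with three choices of $(\rho_\circ,\rho_\top,\rho_\bot)$.

For part 1, take $(\frac12,\frac34,\frac14)$. Then $v_m^{\rm M}>\frac12$ exactly when some word has $\beta>\frac12$.

For part 2, take $(\frac\varepsilon2,1,\frac\varepsilon2)$ and $\delta=\frac\varepsilon2$. The two kinds of automata give $g_m^{\rm M}\ge1-\varepsilon$ and $g_m^{\rm M}\le\varepsilon$, respectively.

For part 3, take $(\frac12,1,\frac12)$. Given a formula in $k$ variables, the automaton picks a uniform clause. It accepts if it reads exactly $k$ bits and they satisfy that clause. Put $T=(k+1)n+1$ and $\gamma=1-1/(2T)$, so that $\gamma^T\ge\frac12$. Then $v_m^{\rm M}=\frac12+\frac12\gamma^T\varphi$, where $\varphi$ is the largest satisfiable fraction of clauses. The two cases differ by at least $1/40>2/100$. ∎

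### D.4 Proof of Theorem 6.3

Necessity is part 2 of Prop. 4.1.

Conversely, choose $c$ so that membership of each $m\ge1$ in $D$ can be decided within $2^{cm}$ tape cells. Take a deterministic one-tape Turing machine that senses both ends of its tape. Started on $N=2^{cm}$ blank cells, it recovers $m$ from $N$ and runs the decision procedure on extra tracks. It then remains in its final configuration forever.

Write configurations as words of length $N$, with the control state attached to the scanned cell. The initial configuration has the form $\lambda_0\lambda_1^{N-1}$. The successor map is given by a local rule, so it is regular. Apply Lemma D.1, forbidding the letters that carry the answer "no". Then apply Thm. 5.1 with rewards $(1,1,\frac12)$, which gives $v_m^*=1$ for all $m$.

If $m\in D$, the true computation is never rejected, so $v_m^{\rm M}=1$. If $m\notin D$, every input is rejected with positive probability, so every Markov policy has value less than 1. Since the supremum is attained, $v_m^{\rm M}<1$. ∎

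### D.5 Proof of Theorem 6.4

Necessity is part 3 of Prop. 4.1.

For sufficiency, choose a rational $\varepsilon\in(0,\inf_m\alpha_m)$ and put $\alpha_m'=(\alpha_m-\varepsilon)/(1-\varepsilon)$. Choose a rational $\delta>0$ with $\delta\le\alpha'_m\le1-\delta$ for all $m$. By Thm. 5.1 with rewards $(\varepsilon,1,\varepsilon)$, it is enough to build a sweeping machine whose supremal acceptance probability on $m$ cells is $\alpha_m'$.

*Transcripts.* Counter machines simulate Turing machines (Minsky, 1967). So there is a nondeterministic counter machine that, started with counters $(m,0,\dots,0)$, can halt after printing the bits $b_k,\dots,b_1$ in this order exactly when
$$
\beta:=(1-\delta)\sum_{i=1}^kb_i2^{-i}<\alpha_m'.
$$
The supremum of these numbers $\beta$ is $\alpha_m'$.

A *transcript* lists the configurations and instructions of a purported halting computation, and ends with $\#$. Each configuration is written as its control state followed by the counters in unary. The sweeping machine reads its input as a sequence of transcripts.

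The supervisor checks the format, the control flow, the zero tests and the initial zeros. The tape checks that the first counter starts at $m$. Each of its unary digits marks the first unmarked cell, and the check passes if every digit finds a cell and all cells end up marked.

What remains to be verified is a list of equalities $y_i=y_i'$, one for each step and counter. Each compares two counts of letters in consecutive configurations. An increment instruction counts as an extra letter on the old side, and a decrement as an extra letter on the new side. Only boundedly many of these comparisons are in progress at any time.

*Two tests.* Use coins that show heads with probability $\lambda=\delta^2/2$. At the start of each transcript, the supervisor picks one of two tests uniformly.

- Test A tosses $y_i+y_i'$ coins for equality $i$.
- Test R picks one side of equality $i$ uniformly, independently for each $i$, and tosses two coins per letter on that side.

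A test succeeds if all its coins show heads. Both tests need only finite memory. Their success probabilities satisfy
$$
p_A=\prod_i\lambda^{y_i+y_i'}>0,\qquad
\frac{p_R}{p_A}=\prod_i\frac{\lambda^{y_i-y_i'}+\lambda^{y_i'-y_i}}2 .
$$
The ratio is 1 if all the equalities hold, and at least $1/(2\lambda)$ otherwise.

Independently, the supervisor keeps a bit $B$, initially 0. It overwrites $B$ by each printed bit with probability $\frac12$, and finally sets $B$ to 0 with probability $\delta$. Thus $\mathbb P(B=1)=\beta$.

At the end of a transcript, the machine rejects if a deterministic check has failed. Otherwise it accepts if test A succeeded and $B=1$, and rejects if test R succeeded and $B=0$. In all other cases it resets and reads the next transcript.

*Acceptance probability.* Condition on halting at the end of a given transcript that passes the deterministic checks. The machine then accepts with probability
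$$
\frac{\beta p_A}{\beta p_A+(1-\beta)p_R}.
$$
For a correct transcript this equals $\beta<\alpha_m'$. For an incorrect one it is at most $2\lambda/\delta=\delta\le\alpha_m'$, because $1-\beta\ge\delta$. Averaging over the halting time, no input is accepted with probability greater than $\alpha_m'$.

Repeating one correct transcript forever makes the machine halt almost surely and accept with probability $\beta$. The supremum is therefore $\alpha'_m$. Finally, $g_m^*=1$ by part 3 of Thm. 5.1. ∎

### D.6 Proof of Corollary 6.1

Apply Thm. 6.4 with $\alpha_m=2/3$ if the $m$-th Turing machine halts, and $\alpha_m=1/3$ otherwise. Given a computable bound on the clock size, we could compute the gains of the finitely many deterministic Markov policies that respect it. Their maximum is at least $5/12$ if the $m$-th machine halts, and at most $1/3$ otherwise. This would decide the halting problem. ∎
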